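# The Exact Cost of the Smoothing Radius in Recursive Zeroth-Order Variance Reduction for Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** ZO-AdaSPIDER and related algorithms minimize an average of $n$ non-convex $L$-smooth functions on $\mathbb R^d$ by inserting coordinate central differences of radius $\mu$ into the SPIDER recursion. We determine how far better step sizes and refresh times can improve them. Let $\Delta$ bound the initial gap, and put $\kappa=L\Delta/\varepsilon^2$ and $\delta=\sqrt dL\mu$. Suppose that $C\le\kappa\le d$ and $\delta\le c\varepsilon$, for absolute constants $c,C$. With batches of at most $b$ uniform samples, the optimal number of estimator evaluations for finding an $\varepsilon$-stationary point is
$$\Theta\Big(n+\kappa\Big(\sqrt n+\min\Big\{\frac{n\delta}{b\varepsilon},\sqrt{nd}\Big\}\Big)\Big).$$
The lower bound covers every rule for choosing non-negative scalar step sizes, batch sizes and refresh times, even a rule that knows the objective. A tuned mini-batch ZO-AdaSPIDER attains it. For the radius $\mu=1/\sqrt{dT}$ allowed by Zhu and Zhang, with $L=\Delta=1$ and $d\ge T\ge n$ large, the best single-sample rate with $4T$ evaluations is $\Theta(n^{1/3}/\sqrt T)$. The $n^{1/4}$ dependence claimed in their theorem is therefore false.

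**Keywords:** Zeroth-order Algorithm; Lower Bound; Variance Reduction; Adaptive Step Size; Finite-sum Optimization.

## 1. Introduction

Recursive variance reduction is the standard route to optimal rates for non-convex finite sums. SARAH [2], SPIDER [3] and PAGE [4] update a gradient estimate with sampled gradient differences and occasionally recompute it in full. SPIDER and PAGE need $O(n+\sqrt nL\Delta/\varepsilon^2)$ component gradients, for any batch size between $1$ and $\sqrt n$. Peng et al. [5] recently proved that this is optimal for individually smooth components. Kavis et al. [6] combined SPIDER with an AdaGrad step size, obtaining AdaSPIDER. Their bound has a factor $\log T$ and a term quadratic in $L$. Other adaptive algorithms avoid the factor $\log T$ [7, 8].

When only function values are available, gradients are often replaced by coordinate central differences. The radius $\mu$ then matters, because a very small radius amplifies evaluation errors [9]. The analysis of Liu et al. [9] loses a factor $d$ in the variance of a sampled difference. Ji et al. [10] replaced this factor by an additive error, which contributes a term of order $qdL^2\mu^2/b$ for SPIDER with epoch length $q$ and batch size $b$. Zhu and Zhang [1] introduced ZO-AdaSPIDER, which has $b=1$ and an adaptive step size. They state a rate of order $q^{1/4}\log(qT)/\sqrt T$ for every $\mu\le1/\sqrt{dT}$.

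These results are upper bounds. They leave open whether finite-difference errors really accumulate in the recursion, and whether a good step-size rule can prevent this. Oracle lower bounds such as [5], or the work on biased stochastic oracles in [11], do not address these questions. Indeed, at every radius with $\delta\le c\varepsilon$, a large batch attains the first-order complexity. This paper answers both questions. Its contributions are as follows.

1) For $C\le\kappa\le d$, we prove the lower bound in the abstract for all recursive methods, as defined in Section 3. It applies to the best iterate. To our knowledge it is the first lower bound relating smoothing radius and batch size for this recursion. It shows that the losses in both [9] and [10] are real for SPIDER, each in its own regime.

2) For $\delta\le c\varepsilon$, we prove a matching upper bound for tuned mini-batch ZO-AdaSPIDER. In particular, if $b=1$, $\delta=c\varepsilon$ and $d\ge\max\{n,\kappa\}$, the complexity is $\Theta(n\kappa)$. Variance reduction then gains nothing over full-batch descent.

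3) We disprove the dependence on $q$ in Theorem 1 of [1] and give two repairs: a smaller radius, or a randomly shifted estimator. The repaired bound has no factor $\log T$ and no term quadratic in $L$. It also sharpens the bound of [6] for AdaSPIDER.

The hard function builds on the zero-chain of Carmon et al. [12] and a cutoff in the style of Arjevani et al. [13]. One of our two potentials is the classical one for proving transience of martingales; see [14]. The upper bound uses the usual AdaGrad-Norm sums [15], and the shifted estimator is due to Gupal [16].

Section 2 states the problem, and Section 3 gives the algorithms and assumptions. Section 4 proves the lemmas and then the theorems. Section 5 concludes.

## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We seek an $\varepsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\varepsilon$, of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.$$
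The coordinate estimator of radius $\mu>0$ is
$$Dg(x)=\sum_{j=1}^d\frac{g(x+\mu e_j)-g(x-\mu e_j)}{2\mu}\,e_j .$$
A *call* is one evaluation of some $Df_i(x)$. It uses $2d$ function values. We measure cost in calls.

### 2.2. Notations

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
$$\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \delta=\sqrt dL\mu,\qquad \Lambda=\sqrt n+\min\Big\{\frac{n\delta}{b\varepsilon},\sqrt{nd}\Big\}.$$
Fix a smooth non-increasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The derivatives of $\chi(\|\cdot\|)$ of order at most three have bounds independent of the dimension.

## 3. Algorithms and Assumptions

### 3.1. Algorithms

**Algorithm 1 (recursive method with batch limit $b$).** Set $x_0=0$ and $v_0=Df(x_0)$, at cost $n$. At step $t=0,1,\dots$, choose $\gamma_t\ge0$ and set $x_{t+1}=x_t-\gamma_tv_t$. Then choose one of two updates.

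- *Refresh*, at cost $n$: set $v_{t+1}=Df(x_{t+1})$.
- *Sample*, at cost $2b_t$: choose $b_t\in\{1,\dots,b\}$, draw independent uniform indices $i_1,\dots,i_{b_t}$, and set
$$v_{t+1}=v_t+\frac1{b_t}\sum_{j=1}^{b_t}\big(Df_{i_j}(x_{t+1})-Df_{i_j}(x_t)\big).$$

The choices may be random. They may use the whole past and full knowledge of $f_1,\dots,f_n$, but not indices that have yet to be drawn. The class contains ZO-SPIDER-Coord with full refreshes [10], ZO-AdaSPIDER [1], and the coordinate versions of SARAH and PAGE. It allows normalized steps, clipping and exact line search.

We write $\mathbb E_t$ for expectation given the past and the choices at step $t$, before its indices are drawn. For a budget $N\ge n$, let $\tau$ be the number of steps completed within total cost $N$. The method may return any of $x_0,\dots,x_{\tau+1}$. If $N<n$, it has only $x_0$.

**Algorithm 2 (ZO-AdaSPIDER with batch size $b$).** Run Algorithm 1 with $b_t=b$, computing $v_t$ by a refresh whenever $q$ divides $t$. Use
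$$\gamma_t=\eta/B_t,\qquad B_t^2=B^2+\sum_{s=0}^t\|v_s\|^2,\qquad \eta,B>0 .$$
The algorithm of [1] is the case $b=1$, $\eta=1/(q^{1/4}\beta_0)$, $B=q^{1/4}G_0$.

We also consider a *shifted* version. Let $\zeta$ be uniform on $[-\mu,\mu]^d$, and let $\zeta^{(j)}$ be $\zeta$ with its $j$th entry set to zero. Gupal's estimator $D^\zeta g(x)$ has $j$th entry $[Dg(x+\zeta^{(j)})]_j$, so it also uses $2d$ values. Each refresh and each sampled index receives a fresh $\zeta$, shared by the two points of a difference. This version lies outside the class of Algorithm 1.

### 3.2. Assumptions

**Assumption 1:** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2:** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

## 4. Complexity Analysis

### 4.1. Important Lemmas

**Lemma 1:** If $g$ is $L$-smooth and $h=\|x-x'\|$, then
$$\|Dg(x)-\nabla g(x)\|\le\delta/2,\qquad \|Dg(x)-Dg(x')\|\le\min\{Lh+\delta,\ \sqrt dLh\}.$$

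**Proof:** The $j$th entry of $Dg(x)$ is the average of $\partial_jg(x+se_j)$ over $|s|\le\mu$. It is therefore $L$-Lipschitz in $x$ and within $L\mu/2$ of $\partial_jg(x)$. Both claims follow. ∎

The hard instance is a chain whose successive coordinates unlock only when an auxiliary vector $p$ visits two targets in alternation. Moving $p$ injects noise into the recursion, and large accumulated noise prevents further alternation.

In Lemmas 2–5 we use normalized units:
$$d\ge100,\quad 2\le K\le d/2,\quad \rho:=\sqrt d\,\mu\le1,\quad \Lambda_0:=\sqrt n+\min\{n\rho/b,\sqrt{nd}\}\le2n .$$
Put $J=\lfloor d/100\rfloor$ and $m=12J+1$, so that $K+3m\le d$. Write $x=(z,X)$ with $z\in\mathbb R^K$ and $X\in(\mathbb R^3)^m$. The remaining coordinates are unused. Define orthogonal coordinates $(p,w)$ for $X$ by
$$p_l=\frac{X_{l1}+X_{l2}+X_{l3}}{\sqrt3},\qquad w_l=X_l-\frac{p_l}{\sqrt3}(1,1,1).$$
We call a vector *diagonal* if $w=0$, and identify it with $(z,p)$. If $g$ depends only on $(z,p)$, then $Dg$ is diagonal. Its $p$-part is the central difference in $p$ of radius $\mu/\sqrt3$.

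The next lemma shows that central differences can realize a prescribed field, which need not be a gradient.

**Lemma 2:** Let $\Gamma:\mathbb R^m\to\mathbb R^m$ be smooth, with $|\Gamma_l|\le1$, $\|\nabla\Gamma_l\|\le C/\mu$ and $\|\nabla^2\Gamma_l\|\le C/\mu^2$ for every $l$. There is a function $g(X)$, smooth with an absolute constant, such that at every diagonal point $Dg$ is diagonal and equals $\sqrt3\mu\,\Gamma(p)$.

**Proof:** By the rescaling $g\mapsto\mu^2g(\cdot/\mu)$, we may take $\mu=1$. Define
$$P_l(w)=\frac92\sum_{i=1}^3w_{li}^3,\qquad g=\chi(\|w\|)\sum_{l=1}^mP_l(w)\,\Gamma_l\big(p-P(w)/\sqrt3\big).$$
Start at a diagonal point and change $X_{li}$ by $\pm1$. Then $p$ changes by $\pm e_l/\sqrt3$, and $w_l$ becomes a permutation of $\pm(2,-1,-1)/3$. Thus $\|w\|<1$ and $P(w)=\pm e_l$, so $g=\pm\Gamma_l(p)$. All three central differences in block $l$ equal $\Gamma_l(p)$, which gives the formula.

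Now follow any line at unit speed within $\|w\|\le2$. The $\ell_1$ norms of $P$ and its first two derivatives are bounded by constant multiples of
$$\sum|w_{li}|^3,\qquad \sum w_{li}^2|\dot w_{li}|,\qquad \sum|w_{li}|\dot w_{li}^2 ,$$
and each of these is at most $8$. Hence $\Gamma_l(p-P/\sqrt3)$ has first and second derivatives bounded uniformly in $l$. The product rule gives $|\ddot g|\le C$. Since $g=0$ for $\|w\|\ge2$, the lemma follows. ∎

We now define the average objective. Let $\Psi(s)=1-\chi(s-2)$, which is $0$ for $s\le3$ and $1$ for $s\ge4$. Fix a smooth non-decreasing $\Phi$ that vanishes on $(-\infty,1/2]$, has $\Phi'=1$ on $[1,4]$, and is constant on $[5,\infty)$. Put
$$H(p)=\sqrt{1+\|p\|^2},\qquad c_k=3(-1)^ke_1,\qquad A=1+8\max|\chi'|,$$
$$Q_k(s,p)=H(p-c_k)-H(p)-3-s\,\chi(\|p-c_k\|).$$
Since $H$ is $1$-Lipschitz, $Q_k\le0$ for $s\ge0$, and $|Q_k|\le8$ for $|s|\le2$. With the convention $z_0=4$ and $z_{\ge k}=(z_k,\dots,z_K)$, define
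$$F(z,p)=H(p)+\sum_{k=1}^K\Psi(z_{k-1})\Big[\chi(\|z_{\ge k}\|)\,Q_k(z_k,p)-A\Phi(z_k)\Big].\tag{1}$$
Call $z$ *admissible* if $z\ge0$ and, for every $k$, $z_k>0$ implies $z_{k-1}>3$.

**Lemma 3:** The function $F$ is $C$-smooth and attains its minimum, with $F(0)-\min F\le CK$. The $p$-part of $DF$ has norm at most $C$. If $z$ is admissible, then:

(a) $z_K=0$ implies $\|\nabla F\|\ge1/\sqrt2$.

(b) The $z_k$-entry of $DF$ lies in $[-C,0]$. If $z_k=0$, this entry vanishes unless $z_{k-1}>3$ and $\|p-c_k\|<2$.

**Proof:** The term $\Psi(z_{k-1})\chi(\|z_{\ge k}\|)Q_k$ is supported in $\{z_{k-1}\ge3,\ \|z_{\ge k}\|\le2\}$. These sets are pairwise disjoint, and each term has bounded value, gradient and Hessian. The sum $\sum_k\Psi(z_{k-1})\Phi(z_k)$ has a tridiagonal Hessian with bounded entries.

This proves the smoothness and gap bounds, and also $|\partial_{z_k}F|\le C$ and $\|\nabla_pF\|\le C$. Lemma 1 and $\rho\le1$ then bound the $p$-part of $DF$. Clipping each $z_k$ to $[-5,5]$ leaves $F$ unchanged, and $F\to\infty$ as $\|p\|\to\infty$. So the minimum is attained.

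Whenever $z_{k-1}>3$, the cutoffs with index below $k$ vanish, and
$$\begin{aligned}\partial_{z_k}F={}&\Psi(z_{k-1})\Big[\chi'(\|z_{\ge k}\|)\tfrac{z_k}{\|z_{\ge k}\|}Q_k-\chi(\|z_{\ge k}\|)\chi(\|p-c_k\|)-A\Phi'(z_k)\Big]\\&+\Psi'(z_k)\Big[\chi(\|z_{\ge k+1}\|)Q_{k+1}-A\Phi(z_{k+1})\Big].\end{aligned}\tag{2}$$
The second line is absent for $k=K$ and is non-positive when $z_{k+1}\ge0$. By the choice of $A$, the first bracket is at most $-1$ when $z_k\in[1,4]$.

(a) Let $k$ be the first index with $z_k<4$, so that $\Psi(z_{k-1})=1$. If $z_k\ge1$, then $\partial_{z_k}F\le-1$. Otherwise all later coordinates vanish. If moreover $\|p-c_k\|\le1$, then (2) again gives $\partial_{z_k}F\le-1$. In the remaining case, $F$ as a function of $p$ is
$$H(p-c_k)-z_k\chi(\|p-c_k\|)+\text{const},$$
whose radial derivative about $c_k$ is at least $1/\sqrt2$.

(b) Note that $\mu\le1/10$. If $z_{k-1}\le3$, then $z_k=0$. The map $s\mapsto F(z+se_k,p)$ is then even on $[-\mu,\mu]$, so the entry is zero.

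If $z_{k-1}>3$, the entry is the average of (2) along this segment. Only the term containing $\chi'$ can be positive. If it is nonzero at some point of the segment, then the original $z_k$ is below $3$, so all later coordinates vanish. The perturbed coordinate then lies in $(1,2)$, where the bracket is negative. Hence the entry is non-positive. Finally, if $z_k=0$ and $\|p-c_k\|\ge2$, every term of (2) vanishes on the segment. ∎

Next we define the components. Let
$$g_0(p)=\tfrac12p_1^2\,\chi(\|p\|/6),\qquad Y_0=Dg_0,\qquad u(p)=[Y_0(p)]_1,\qquad \mathcal B=\{\|p\|\le13\}.$$
The derivatives of $g_0$ up to order three are bounded by $C$. The function $u$ is an average of translates of $\partial_1g_0$, so its first two derivatives are bounded by $C$. Also $u(p)=p_1$ for $\|p\|\le5$, and $Y_0=0$ outside $\mathcal B$.

Split the last $12J$ coordinates of $p$ into six groups of size $2J$. For $a=1,\dots,6$, let $Y_a(p)$ be supported on group $a$, with entries
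$$\sqrt3\mu\cos\frac{j\,u(p)}{J\mu},\qquad\sqrt3\mu\sin\frac{j\,u(p)}{J\mu},\qquad j=1,\dots,J.$$
Lemma 2 gives $C$-smooth functions $g_a$ with $Dg_a=Y_a$ at diagonal points. For each $a\in\{0,\dots,6\}$ and each sign, let $\lfloor n/14\rfloor$ components equal $F\pm g_a$. Let all other components equal $F$. Every component is $C$-smooth, and their average is $F$.

Run any recursive method on this instance. At a diagonal point, every $Df_i$ is diagonal and has the same $z$-part as $DF$. By induction and Lemma 3(b), every $x_t$ is diagonal, its $z$-part is admissible, and each coordinate of $z$ is non-decreasing in time. The error
$$y_t=v_t-DF(x_t)$$
has only a $p$-part. A refresh at step $t$ sets $y_{t+1}=0$. At a sampled step, put $\xi_t=y_{t+1}-y_t$ and $V_t=\mathbb E_t\|\xi_t\|^2$.

**Lemma 4:** Let $n\ge14$. There is an absolute constant $C_1$ such that
$$p_{t+1}=p_t-\gamma_t(y_t+r_t),\qquad\|r_t\|\le C_1 .$$
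At a sampled step, $\mathbb E_t\xi_t=0$ and $\|\xi_t\|\le C_1$. Moreover $V_t=V_t'+V_t''$ with non-negative terms, and:

(i) $\mathbb E_t\langle\xi_t,y\rangle^2\le(V_t'+V_t''/6)\|y\|^2$ for every fixed $y$.

(ii) $V_t'\le C\min\{1,\|p_{t+1}-p_t\|\}$, and $V_t=0$ if both $p_t$ and $p_{t+1}$ lie outside $\mathcal B$.

(iii) $b_t+nV_t\ge c\Lambda_0\,|u(p_{t+1})-u(p_t)|$.

**Proof:** Take $r_t$ to be the $p$-part of $DF(x_t)$. Let $W_a=Y_a(p_{t+1})-Y_a(p_t)$ and $\alpha=\lfloor n/14\rfloor/n\ge1/28$. Then $\xi_t$ averages $b_t$ independent vectors. Each takes the values $\pm W_a$ with probability $\alpha$ apiece and is otherwise zero. The $Y_a$ are bounded because $\rho\le1$. Set
$$V_t'=\frac{2\alpha}{b_t}\|W_0\|^2,\qquad V_t''=\frac{2\alpha}{b_t}\sum_{a=1}^6\|W_a\|^2 .$$
The vectors $W_1,\dots,W_6$ are orthogonal and have equal norms, which gives (i).

For a fixed vector $h$, the function $g_0(\cdot+h)-g_0$ is $C\|h\|$-smooth and has gradient norm at most $C\|h\|$. By Lemma 1, $Y_0$ is therefore $C$-Lipschitz. It is also bounded, and every $Y_a$ is constant outside $\mathcal B$. This gives (ii).

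For (iii), put $s=|u(p_{t+1})-u(p_t)|$ and $\theta=s/(J\mu)$. Then
$$\|W_0\|\ge s,\qquad \|W_1\|^2=3\mu^2\sum_{j=1}^J4\sin^2(j\theta/2).$$
If $J\theta\le\pi$, the inequality $\sin(j\theta/2)\ge j\theta/\pi$ shows that the sum is at least $J(J\theta)^2/8$. If $\pi/J\le\theta\le\pi$, the sum equals
$$2J+1-\frac{\sin((J+\frac12)\theta)}{\sin(\theta/2)}\ge2J-\frac\pi\theta\ge J .$$
If $\theta>\pi$, then $s^2\ge J\mu^2$. In every case,
$$V_t\ge\frac c{b_t}\big(s^2+d\min\{s,\mu\}^2\big).$$
The arithmetic–geometric mean inequality gives $b_t+nV_t\ge c\sqrt n\,s$. For $s\le\mu$ it also gives $b_t+nV_t\ge c\sqrt{nd}\,s$. For $s\ge\mu$ we have $nV_t\ge cn(s^2+\rho^2)/b\ge cn\rho s/b$. Together these prove (iii). ∎

Let $t_k$ be the step at which $z_k$ changes from zero to a positive value, if there is one. *Link* $k$ consists of the steps $t_k\le t<t_{k+1}$. It is *completed* if $t_{k+1}\le\tau$.

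By Lemma 3(b), $\|p_{t_k}-c_k\|<2$. Thus $\|p_{t_k}\|<5$ and $(-1)^ku(p_{t_k})>1$. During link $k$, the coordinate $z_k$ rises from $0$ to more than $3$. So every completed link begins and ends in $\mathcal B$ and satisfies
$$\sum_{t\in\text{link}}|u(p_{t+1})-u(p_t)|\ge2,\qquad\sum_{t\in\text{link}}\gamma_t\ge c.\tag{3}$$

**Lemma 5:** With budget $N\ge n$, the expected number of completed links is at most $CN/\Lambda_0$.

**Proof:** If $n<14$, there are at most $N$ steps and $\Lambda_0\le28$, so the claim holds. Let $n\ge14$ and $\nu=N/n$. There are at most $\nu$ refreshes, including the initial one. The event $\{t<\tau\}$ is decided before the indices of step $t$ are drawn, and $\tau\le N$. We may therefore sum conditional inequalities over $t<\tau$.

Let $R\ge32C_1$ be a large constant. Until $R$ is fixed, no constant depends on it. Define
$$U(y)=(R^2+\|y\|^2)^{-1/2},\qquad U_t=U(y_t).$$
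The function $U$ changes by at most a factor $2$ over a distance $R/2$. Call step $t$ *loud* if $\|y_t\|>R/2$. With sums over the sampled steps $t<\tau$, put
$$S=\mathbb E\sum V_tU_t^3,\qquad S'=\mathbb E\sum V_t'U_t^3\mathbf 1_{\{t\text{ loud}\}} .$$
Both are finite.

*Step 1: the first potential.* We have $\nabla^2U=-U^3I+3U^5yy^\top$ and $\|\nabla^3U\|\le CU^4$. At a sampled step, Taylor's formula and Lemma 4(i) give
$$\mathbb E_tU_{t+1}-U_t\le\frac{U_t^3}2\Big[-V_t+3U_t^2\|y_t\|^2\Big(V_t'+\frac{V_t''}6\Big)+\frac CRV_t\Big].$$
Take $R$ large enough that $C/R\le1/5$. The factor $U_t^2\|y_t\|^2$ is always at most $1$, and it is at most $1/5$ unless $t$ is loud. Hence
$$\mathbb E_tU_{t+1}-U_t\le-\tfrac1{10}V_tU_t^3+\tfrac32V_t'U_t^3\mathbf 1_{\{t\text{ loud}\}}.\tag{4}$$
Since $0<U\le1/R$, a refresh raises $U$ by at most $1/R$. Summing gives
$$S\le10\nu/R+15S'.\tag{5}$$

*Step 2: the second potential.* Let $\psi$ be smooth, bounded and non-decreasing, with $\psi(s)=s$ on $[-14,14]$. Writing $\hat y=y/\|y\|$, define
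$$\Omega(p,y)=\big(1-\chi(8\|y\|/R)\big)\,U(y)\,\psi(\langle p,\hat y\rangle).$$
The first factor is $0$ for $\|y\|\le R/8$ and $1$ for $\|y\|\ge R/4$. We have $|\Omega|\le C/R$. For $p\in\mathcal B$ we also have $\|\nabla_y^2\Omega\|\le CU^3$, because $1/\|y\|\le CU$ on the support.

At a sampled step, set
$$(p^*,y^*)=\begin{cases}(p_t,\,y_{t+1})&\text{if }p_t\in\mathcal B,\\(p_{t+1},\,y_t)&\text{otherwise,}\end{cases}\qquad \ell_t=\Omega(p_t,y^*)-\Omega(p_{t+1},y^*).$$
In both cases,
$$\Omega(p_{t+1},y_{t+1})-\Omega(p_t,y_t)=-\ell_t+\big[\Omega(p^*,y_{t+1})-\Omega(p^*,y_t)\big].\tag{6}$$
The point $p^*$ is known before the draw. By Lemma 4(ii), either $p^*\in\mathcal B$ or $\xi_t=0$. So the bracket has conditional mean at most $CV_tU_t^3$.

The vector $y_t+r_t$ lies within $2C_1$ of $y^*$. If $\|y^*\|\ge R/8$, it follows that
$$I_t:=\langle p_t-p_{t+1},\hat y^*\rangle\ge\tfrac12\gamma_t\|y^*\|\ge\tfrac13\|p_{t+1}-p_t\|.\tag{7}$$
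Hence $\ell_t\ge0$ in this case, and $\ell_t=0$ otherwise. A refresh changes $\Omega$ by at most $C/R$. Summing (6) therefore gives
$$S'':=\mathbb E\sum\ell_t\le C\nu/R+CS.\tag{8}$$

Suppose that $t$ is loud and $V_t'>0$. Then $\|y^*\|\ge R/4$, and one of $p_t,p_{t+1}$ lies in $\mathcal B$. By (7) and Lemma 4(ii),
$$\ell_t\ge U(y^*)\min\{1,I_t\}\ge cU_tV_t' .$$
Thus $S'\le CS''/R^2$. Together with (5) and (8), this gives $S\le C\nu/R+CS/R^2$. Now fix $R$ as a sufficiently large absolute constant. We obtain
$$S+S'+S''\le C\nu.\tag{9}$$

*Step 3: counting.* At most $\nu$ links contain a refresh. Every other completed link has at least one of the following three types.

*Type 1: $\|y_t\|<R$ at every step.* Here $V_t\le CV_tU_t^3$. By (3) and Lemma 4(iii), the sum of $b_t+nV_t$ over the link is at least $c\Lambda_0$. The expected number of such links is at most $C(N+nS)/\Lambda_0\le CN/\Lambda_0$.

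*Type 2: every step is loud.* Fix a step $t$ of the link. Let $t'\le t<t''$ be the consecutive visits of $p$ to $\mathcal B$ that surround it. They exist because the link begins and ends in $\mathcal B$.

By Lemma 4(ii), all the steps $t',\dots,t''-1$ have the same $y^*$, namely $y_{t'+1}$. Its norm is at least $R/4$. By (7), $\langle p,\hat y^*\rangle$ is non-increasing from time $t'$ to time $t''$. It starts and ends in $[-13,13]$, so it stays where $\psi$ is the identity. Therefore
$$\ell_t=U(y^*)I_t\ge\tfrac12\gamma_tU(y^*)\|y^*\|\ge\gamma_t/9 .$$
By (3), the link contributes at least $c$ to $\sum\ell_t$. The expected number of such links is at most $CS''\le C\nu$.

*Type 3: some step has $\|y_t\|\le R/2$ and another has $\|y_t\|\ge R$.* Let $Z$ count the upcrossings of $[1/(\sqrt2R),\,2/(\sqrt5R)]$ by $U_0,\dots,U_\tau$. There are at most $2Z+1$ links of this type. Let $\iota_t\in\{0,1\}$ indicate that an upcrossing is in progress at time $t$, as in Doob's upcrossing argument. Then
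$$cZ/R\le1/R+\sum_{t<\tau}\iota_t(U_{t+1}-U_t).$$
Since $\iota_t$ is known before the draw, (4) bounds the mean of the right side by $(1+\nu)/R+\frac32S'$. By (9), $\mathbb EZ\le C\nu$.

Finally, $\nu\le2N/\Lambda_0$. Adding the counts proves the lemma. ∎

We return to the original units for the last lemma.

**Lemma 6:** Run Algorithm 2 under Assumption 1, and let $h_t=\|x_{t+1}-x_t\|$. Then
$$\Big(\mathbb E\sum_{t<T}\|v_t-\nabla f(x_t)\|^2\Big)^{1/2}\le M\Big(\mathbb E\sum_{t<T}h_t^2\Big)^{1/2}+\sigma\sqrt T\tag{10}$$
holds with either of the following pairs:

(a) $M=L\sqrt{q/b}$ and $\sigma=\delta(1+\sqrt{q/b})$;

(b) $M=L\sqrt{dq/b}$ and $\sigma=\delta$.

For the shifted version, it holds with

(c) $M=L\sqrt{q/b}$ and $\sigma=2\delta$.

**Proof:** Within an epoch, $v_t-Df(x_t)$ is a martingale that starts at zero. By Lemma 1, the increment at step $t$ has conditional second moment at most $\min\{Lh_t+\delta,\sqrt dLh_t\}^2/b$. Each increment affects at most $q$ terms of the sum. Minkowski's inequality and the bias bound in Lemma 1 give (a) and (b).

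For (c), observe that $[D^\zeta g(x)]_j=\mathbb E[\partial_jg(x+\zeta)\mid\zeta^{(j)}]$. Thus $D^\zeta f$ is unbiased for $\nabla\bar f$, where $\bar f(x)=\mathbb Ef(x+\zeta)$, and $\|\nabla\bar f-\nabla f\|\le\delta$. Conditional Jensen's inequality, summed over $j$, gives
$$\mathbb E\|D^\zeta f_i(x)-D^\zeta f_i(x')\|^2\le L^2\|x-x'\|^2,\qquad \mathbb E\|D^\zeta f(x)-\nabla f(x)\|^2\le\delta^2 .$$
Apply the same martingale argument to $v_t-\nabla\bar f(x_t)$, whose second moment at a refresh is at most $\delta^2$. ∎

### 4.2. Lower and Upper Bounds

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $C\le\kappa\le d$ and $\delta\le7\varepsilon$. There is a finite sum satisfying Assumptions 1 and 2 on which every recursive method with batch limit $b$ and budget
$$N\le c\,(n+\kappa\Lambda)$$
has, with probability at least $3/4$, no $\varepsilon$-stationary iterate. If instead $\delta>7\varepsilon$ and $\kappa\ge8$, there is such a finite sum on which no budget suffices.

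**Proof:** Choose an absolute constant $C_0\ge4$ such that the normalized components are $C_0$-smooth and their average has gap at most $C_0K$. Put
$$\lambda=2C_0\varepsilon/L,\qquad K=\lfloor\kappa/(4C_0^2)\rfloor .$$
Build the normalized instance for the radius $\mu/\lambda$. This is allowed because $\rho=\delta/(2C_0\varepsilon)\le1$, and because $C\le\kappa\le d$ ensures $d\ge100$ and $2\le K\le d/2$. Replace each component $g$ by $2\varepsilon\lambda\,g(x/\lambda)$.

The new components are $L$-smooth, and the gap is at most $4C_0^2\varepsilon^2K/L\le\Delta$. Recursive methods for the two instances correspond under this scaling, and $\Lambda_0\ge c\Lambda$.

By Lemma 3(a), an iterate with $z_K=0$ has gradient norm at least $\sqrt2\varepsilon$. This settles the case $N<n$. If $N\ge n$, an $\varepsilon$-stationary iterate among $x_0,\dots,x_{\tau+1}$ requires $t_K\le\tau$, and hence $K-1$ completed links. By Lemma 5 and Markov's inequality, this has probability at most $CN/(\kappa\Lambda)$. For small $c$, the conditions $n\le N\le c(n+\kappa\Lambda)$ imply $N\le2c\kappa\Lambda$, and the probability is at most $1/4$.

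Now let $\delta>7\varepsilon$. Since $7>2\pi$, some multiple $\omega$ of $\pi/\mu$ lies in $[\sqrt dL/(4\varepsilon),\sqrt dL/(2\varepsilon)]$. Let every component be
$$f(x)=\frac{2\varepsilon}{\sqrt d\,\omega}\sum_{j=1}^d\sin(\omega x_j).$$
This function is $L$-smooth, and its gap is at most $8\varepsilon^2/L\le\Delta$. We have $Df\equiv0$, so the method never moves, while $\|\nabla f(0)\|=2\varepsilon$. ∎

**Theorem 2.** Under Assumptions 1 and 2, let $(M,\sigma)$ be a pair from Lemma 6 for the version of Algorithm 2 being run. Put $W=(M+L)\eta+\sigma\sqrt T$. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac C{\sqrt T}\Big(B+\frac\Delta\eta+W\log\Big(e+\frac WB\Big)\Big).\tag{11}$$
For $\eta=\sqrt{\Delta/(M+L)}$ and $B=W$, the right side is at most
$$C\big(\sqrt{(M+L)\Delta/T}+\sigma\big).\tag{12}$$

**Proof:** Smoothness gives
$$f(x_{t+1})\le f(x_t)-\gamma_t\|v_t\|^2+h_t\|v_t-\nabla f(x_t)\|+\tfrac L2h_t^2.\tag{13}$$
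Put $B_{-1}=B$. Since $\|v_t\|^2=B_t^2-B_{t-1}^2$, we have
$$\sum_{t<T}\gamma_t\|v_t\|^2\ge\eta(B_{T-1}-B),\qquad\sum_{t<T}h_t^2\le2\eta^2\log(B_{T-1}/B).$$
Let $\bar B=\mathbb EB_{T-1}$, which is finite because $h_t\le\eta$. Let $E=1+2\log(\bar B/B)\ge1$. By Jensen's inequality, $\mathbb E\sum h_t^2\le\eta^2E$.

Sum (13), and apply the Cauchy–Schwarz inequality and (10) to the error term. This gives
$$\eta(\bar B-B)\le\Delta+\eta\sqrt E\big(M\eta\sqrt E+\sigma\sqrt T\big)+\tfrac L2\eta^2E,$$
and hence $\bar B\le B+\Delta/\eta+WE$. Since $\log(\bar B/B)\le\bar B/(4W)+\log(4W/B)$, we also have
$$WE\le\bar B/2+CW\log(e+W/B).$$
These two inequalities bound $\bar B+WE$ by a constant times the bracket in (11). Finally, by the triangle inequality, Cauchy–Schwarz and (10),
$$\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\sqrt T\big(\bar B+M\eta\sqrt E+\sigma\sqrt T\big)\le\sqrt T(\bar B+WE).$$
This proves (11), and (12) follows by substitution. ∎

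**Corollary 1.** Let Assumptions 1 and 2 hold, with $\kappa\ge1$ and $\delta\le c\varepsilon$. With tuned parameters and batch size at most $b$, Algorithm 2 returns an $\varepsilon$-stationary point with probability at least $3/4$, using $O(n+\kappa\Lambda)$ calls. If also $C\le\kappa\le d$, the optimal complexity of recursive methods is therefore $\Theta(n+\kappa\Lambda)$.

**Proof:** If $b>\sqrt n$, use batch size $\lfloor\sqrt n\rfloor$, which changes $\Lambda$ by at most a constant factor. So assume $b\le\sqrt n$. For $b\le q\le n/b$, running $T$ iterations costs at most $n+T(n/q+2b)\le n+3Tn/q$.

First use pair (a), with
$$q=\big\lfloor\min\{n/b,\ b(c\varepsilon/\delta)^2\}\big\rfloor\ge b,\qquad T=\big\lceil C\kappa\sqrt{q/b}\,\big\rceil .$$
Then $\sigma\le2c\varepsilon$, and (12) is at most $\varepsilon/4$ for suitable constants. The cost is
$$O\big(n+\kappa n/\sqrt{qb}\big)=O\big(n+\kappa(\sqrt n+n\delta/(b\varepsilon))\big).$$
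Alternatively use pair (b), with $q=\lfloor n/b\rfloor$ and $T=\lceil C\kappa\sqrt{dq/b}\,\rceil$. This reaches the same accuracy at cost $O(n+\kappa\sqrt{nd})$.

Run the cheaper choice, return a uniformly random iterate, and apply Markov's inequality. Theorem 1 gives the matching lower bound. ∎

**Corollary 2.** Let $L=\Delta=b=1$ and $\mu=1/\sqrt{dT}$, where $d\ge T\ge n$ and $n$ exceeds an absolute constant. Among recursive methods with budget $4T$, the smallest worst-case value of $\mathbb E\min_t\|\nabla f(x_t)\|$ is $\Theta(n^{1/3}/\sqrt T)$.

**Proof:** Here $\delta=1/\sqrt T$. Take $\varepsilon=c_1n^{1/3}/\sqrt T$ for a small constant $c_1$. For large $n$ we have $\delta\le\varepsilon$ and $C\le\kappa=T/(c_1^2n^{2/3})\le d$. Also $n\delta/\varepsilon=n^{2/3}/c_1\le\sqrt{nd}$. Hence $\kappa\Lambda\ge T/c_1^3$, and Theorem 1 applies to the budget $4T$ once $c_1$ is small enough.

For the upper bound, run Algorithm 2 with $q=\lceil n^{2/3}\rceil$ for $\lfloor Tq/n\rfloor$ iterations. This costs at most $4T$. With pair (a), both terms of (12) are $O(n^{1/3}/\sqrt T)$. ∎

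Consider now Theorem 1 of [1] with $q=n$ and $\beta_0=G_0=1$, in the setting of Corollary 2. The $T$ iterations cost at most $4T$, and $\|\nabla f(0)\|\le\sqrt2$. That theorem asserts an average gradient norm of $O(n^{1/4}\log(nT)/\sqrt T)$. Corollary 2 contradicts this for $d=T=n\to\infty$. The proof in [1] omits a term proportional to $q^{5/4}\sqrt T$ between its equations (39) and (41). The dependence on $T$ alone, for fixed $q$, is not contradicted.

**Corollary 3.** Under Assumptions 1 and 2, the algorithm of [1] satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{Cq^{1/4}}{\sqrt T}\Big(G_0+\beta_0\Delta+\frac L{\beta_0}\log\Big(e+\frac L{\beta_0G_0}\Big)\Big)$$
whenever $\mu\le q^{-1/4}/(\beta_0\sqrt{dT})$. Its shifted version satisfies the same bound whenever $\mu\le q^{1/4}/(\beta_0\sqrt{dT})$. First-order AdaSPIDER also satisfies it.

**Proof:** Use pair (a), pair (c), and pair (a) with $\delta=0$, respectively. In each case $W\le4Lq^{1/4}/\beta_0$. Substitute into (11). ∎

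## 5. Conclusion

For $C\le L\Delta/\varepsilon^2\le d$ and $\sqrt dL\mu\le c\varepsilon$, we have determined the complexity of the coordinate SPIDER recursion up to absolute constants. The result optimizes over all non-negative scalar step sizes, refresh times and batch sizes up to $b$. Tuned ZO-AdaSPIDER already attains this complexity, so no other step-size rule improves its order. As the dimension grows, keeping the first-order factor $\sqrt n$ requires a batch of order at least $\sqrt{nd}\,L\mu/\varepsilon$.

The lower bound concerns this recursion, with a fixed radius and uniform sampling with replacement. It does not apply to all function-value algorithms, as the shifted estimator shows. Momentum, coordinate-wise step sizes, components with a uniformly Lipschitz Hessian, and dimensions much smaller than $L\Delta/\varepsilon^2$ are not covered.
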